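# TERMINAL EXPONENTS OF GUIDANCE: FORCED CONTRACTION AND INFORMATION DIMENSION

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted classifier-free guidance (CFG) reproduces the exponent $1+w$ at which guidance contracts a discriminative Gaussian coordinate. For finitely many separated labels the exponent is one instead. We study what lies between these cases by keeping the Gaussian class and letting the class means have an arbitrary law on $\mathbb R^d$. The exponents are governed by the information dimension $\alpha$ of that law. For every $w>0$, at least $\lceil\alpha\rceil$ of them exceed one, and this count is sharp. All equal one exactly when $\alpha=0$, and all equal $1+w$ exactly when $\alpha=d$. On the line the exponent is $1+w\alpha-O(w/\sqrt{\log w})$, uniformly over all laws. If the marginal has a density, however rough, fitted CFG has the correct exponents at every step size. For data of dimension above $d-1$, any positive guidance makes the sample forget its seed as the prompt becomes more specific.

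## 1 Introduction

Classifier-free guidance [4] with weight $w>0$ can erase a perturbation faster than the noise level $\sigma$ falls. The fitted-CFG paper [1] measures this on Gaussian pairs. Along a direction that is fixed in the class and varies in the marginal, perturbations decay like $\sigma^{1+w}$, and the fitted coefficient is chosen to reproduce this exponent. Appendix B.4 of [1] finds exponent one for a two-point marginal and cautions that the Gaussian mode is a particular geometry. We ask which property of the data sets the terminal exponent.

The property is dimension. Whenever the class means have positive information dimension, guidance contracts at an additional power rate, in at least as many directions as that dimension (Theorem 1). No smoothness, convexity or self-similarity is needed. The two examples of [1] represent the two ends of the dimension scale (Theorem 2). Between them, for strong guidance on the line, $1+w$ becomes $1+w\alpha$ to leading order (Theorem 3).

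The difficulty is that the contraction rate is a posterior covariance evaluated at the *guided* state. Information-theoretic identities control this covariance only at noised data. Guided states can concentrate in a vanishing part of the noised class, so a change of measure is of no use. We compare posteriors instead of states: the posterior at the guided state stays within bounded average divergence of the posterior at noised data, over any horizon and for any law (Proposition 1).

Two consequences concern sampling. Contraction matching selects the fitted coefficient for every marginal with a density (Theorem 4). The loss of the seed also extends to small classes of any shape, including finite labels (Corollary 1).

## 2 The terminal layer of an arbitrary marginal

**Setup and notation.** Let $\mu$ be a law on $\mathbb R^d$ with finite second moment, and let $D(x,\sigma)$ be its posterior-mean denoiser. A label $c\sim\mu$ specifies the point class $\delta_c$. Fix $w>0$, put $g=1+w$, and write $\sigma=e^{-\lambda}$ for $0\le\lambda\le L$. The guided flow is

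$$\dot x=-x+gc-wD(x,\sigma),\tag{1}$$

where the dot denotes $d/d\lambda$. The seed $x_0$ is deterministic or independent of $c$, and $R=\mathbb E|x_0-c|^2<\infty$.

For a data point $u$, put $z=(u-c)/\sigma$ and define

$$\phi_\lambda(v)=\log\int e^{v\cdot z-|z|^2/2}\,d\mu(u),\qquad m=\nabla\phi_\lambda,\qquad \Gamma=\nabla^2\phi_\lambda .$$

The posterior at the state $c+\sigma v$ is $Q_v\propto e^{v\cdot z-|z|^2/2}\mu$. Under $Q_v$, the vector $z$ has mean $m(v)$ and covariance $\Gamma(v)=\nabla_xD\succeq0$. The normalized state $y=(x-c)/\sigma$ and its Jacobian $U=\partial y/\partial x_0$ satisfy

$$\dot y=-w\,m(y),\qquad \dot U=-w\,\Gamma(y)U,\qquad U_0=\mathrm{Id}.\tag{2}$$

The pure terminal mode of [1] is the case $m(y)=y$.

**Terminal exponents.** Write the singular values of $U_L$ as $e^{-\ell_1}\le\dots\le e^{-\ell_d}\le1$. Each $\ell_i(L)$ is nondecreasing in $L$. The *terminal exponents* at horizon $L$ are

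$$\chi_i(L)=1+\mathbb E\,\ell_i(L)/L .$$

They equal one without guidance and $1+w$ on the pure mode.

**Gaussian classes.** Suppose the class is $\mathcal N(c,a\,\mathrm{Id})$ and the marginal is $\mu*\mathcal N(0,a\,\mathrm{Id})$. The substitution $\sigma^2\mapsto\sigma^2+a$ turns its guided flow into (1). Sampling from total noise one down to zero added noise corresponds to $L=\frac12\log(1/a)$. The factors $e^{-\ell_i}$ then measure how guidance shrinks the generated class. For a standard Gaussian seed, $\mathbb E\sum_i\ell_i$ is the differential entropy it removes.

**Information dimension.** Let $Z$ be an independent standard Gaussian vector, and let $I(\lambda)$ be the mutual information between $c$ and $c+\sigma Z$. When it exists, $\alpha=\lim I(L)/L\in[0,d]$ is Rényi's information dimension of $\mu$ [12]. The *lower local dimension* of $\mu$ at $c$ is $\liminf_{\rho\to0}\log\mu(B(c,\rho))/\log\rho$. We abbreviate $\langle f\rangle=L^{-1}\int_0^L\mathbb Ef\,d\lambda$.

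## 3 Dimension and contraction

### 3.1 An information budget

The symmetrized divergence between the guided posterior and the posterior at noised data is

$$J=\mathrm{KL}(Q_Z\|Q_y)+\mathrm{KL}(Q_y\|Q_Z)=(y-Z)\cdot\big(m(y)-m(Z)\big).$$

**Proposition 1 (Posterior comparison).** *For every $\mu$ and $L>0$,*

$$\int_0^L\mathbb EJ\,d\lambda\le g\,[I(L)-I(0)]+\frac R{2w},\tag{3}$$

$$\mathbb E\sum_i\ell_i(L)+wg\int_0^L\mathbb E|m(y)|^2\,d\lambda\le wI(L)+wgd+\frac{gR}2.\tag{4}$$

The proof exchanges the label with a draw from its posterior and uses that the guided state is $g$-Lipschitz in the label (Appendix A.2). Inequality (4) gives $\limsup\sum_i(\chi_i-1)\le w\alpha$, with equality for Gaussian marginals. The theorems below supply lower bounds.

### 3.2 Forced contraction

**Theorem 1 (Dimension forces contraction).** *Let $1\le k\le d$ and $0<t\le1$. There are $\theta=\theta(d,w,t)>0$ and $L_0=L_0(d,w,t,R)$ such that, for every $\mu$ and $L\ge L_0$,*

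$$I(L)\ge(k-1+t)L\quad\Longrightarrow\quad\chi_1(L)\ge\dots\ge\chi_k(L)\ge1+\theta .$$

*Moreover, for a fixed seed, $\limsup_L\ell_k(L)/L>0$ at $\mu$-almost every $c$ whose lower local dimension exceeds $k-1$. In particular $\ell_k(L)\to\infty$ there.*

Thus at least $\lceil\alpha\rceil$ exponents stay above one. The count is sharp for every $\alpha$: if $\mu$ lies in an affine subspace of dimension $\lceil\alpha\rceil$, then $\Gamma$ vanishes on the normal directions.

The proof uses the crossover weight of [1], which becomes $\operatorname{tr}(\Gamma-\Gamma^2)$. At noised data its mean has a bounded signed integral for every law. This prevents $k-1$ directions from carrying more than $k-1$ units of dimension, and (3) transfers the conclusion to the guided state (Appendix A.3).

**Theorem 2 (The two extreme modes).** *Suppose $\alpha$ exists. All terminal exponents tend to $1$ if and only if $\alpha=0$. All tend to $1+w$ if and only if $\alpha=d$.*

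The second case includes singular laws of full dimension (Appendix A.4).

### 3.3 The exponent under strong guidance

Call $\mu$ *$\alpha$-regular* if $\mu(B(c,\rho))$ is within a constant factor of $\rho^\alpha$ for all $c\in\operatorname{supp}\mu$ and $0<\rho\le1$.

**Theorem 3 (Dimension is the slope).** *Let $w\ge3$.*

*(a) If $d=1$, then for every $\mu$ and $L>0$, with $C$ an absolute constant,*

$$\Big|\chi_1(L)-1-w\,\frac{I(L)}L\Big|\le\frac{Cw}{\sqrt{\log w}}+\frac{C(w,R)}L .$$

*(b) If $\mu$ is $\alpha$-regular in $\mathbb R^d$ and $\beta=\alpha-d+1>0$, then*

$$\Big|\sum_i\chi_i(L)-d-w\alpha\Big|\le C(\mu)\,w^{1-\beta/16}+\frac{C(\mu,w,R)}L .$$

Strong guidance drives the marginal posterior mean toward the label. The proof compares the guided posterior with a penalized minimizer of $\phi_\lambda$. In (a), averaging over the penalty removes any need for regularity (Appendix A.5).

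### 3.4 Contraction matching and specific prompts

On the mesh $\sigma_n=r^n$, the update family of [1] reads

$$x_{n+1}=c+r\,(x_n-D)+s\,(D-c),\qquad D=D(x_n,\sigma_n).\tag{5}$$

Its sign band is $0\le s\le r$, and fitted CFG takes $s=r^{1+w}$.

**Theorem 4 (Matching on every density).** *Let $\mu$ have a density, and let $0<s<r<1$. For $\mu$-almost every $c$ and Lebesgue-almost every seed, each singular value of $\partial x_n/\partial x_0$ equals $s^{\,n+o(n)}$ for (5) and $r^{(1+w)n+o(n)}$ for the exact flow. The exponents therefore agree if and only if $s=r^{1+w}$.*

Now replace the point class by any law supported in the closed ball $B(c,\varepsilon)$, with denoiser $D_{\mathrm c}$, and keep the marginal $\mu$. For example, the label may be the grid cell of diameter $\varepsilon$ containing the data point.

**Corollary 1 (Specific prompts lose the seed).** *Fix $\vartheta>0$ and two seeds. Run the guided flow to the floor $\vartheta\varepsilon$ and apply the closure $D_{\mathrm c}$. For $\mu$-almost every $c$ with lower local dimension above $d-1$, the two final states, and the two outputs, are $o(\varepsilon)$ apart as $\varepsilon\to0$, uniformly over the class law.*

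At $w=0$, the final states are instead at least $\vartheta\varepsilon$ times the seed distance apart. Both results are proved in Appendix A.6.

## 4 Examples

Table 1: **Terminal exponents as $L\to\infty$.** The $o(w)$ terms refer to a subsequent limit $w\to\infty$. Fractals carry their natural measures.

| Law of the class means | $\alpha$ | Exponents |
|---|---|---|
| Finitely many points | $0$ | all $1$ |
| Middle-thirds Cantor set in $\mathbb R$ | $\log2/\log3$ | above $1$; equal to $1+w\alpha-o(w)$ |
| Uniform on a segment in $\mathbb R^2$ | $1$ | $1+w$ and $1$ |
| Koch curve in $\mathbb R^2$ | $\log4/\log3$ | both above $1$; sum $2+w\alpha-o(w)$ |
| Any density in $\mathbb R^d$ | $d$ | all $1+w$ |

**Finite mixtures.** The finite-horizon statements cover ordinary Gaussian mixtures. Take $n$ equally weighted classes of variance $a$, with means at least $\sqrt a$ apart and $R$ bounded. Then $\log n-C(d)\le I(L)\le\log n$ by (8) below. If $a$ is small and $n\ge a^{-(k-1+2t)/2}$, guidance shrinks at least $k$ directions by a factor $a^{\theta/2}$ or smaller, in geometric mean. This holds however the means are arranged.

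## 5 Related work

The exponent $1+w$ and its fitted coefficient are studied on Gaussian pairs in [1, 14]; closed-form Gaussian guided flows appear in [2]. Wu et al. [13] prove that guidance lowers entropy on finite Gaussian mixtures; we bound the size of that loss and the number of directions it affects. Pavasovic et al. [6] find that distortion vanishes for a few well-separated classes in high dimension. Closest to our question, Ventura et al. [11] show that distortion persists for jointly Gaussian labels, and give a heuristic mean-field argument for exponentially many random means. Their analysis concerns the stochastic sampler; ours concerns the deterministic flow for arbitrary laws in fixed dimension. Pfrommer et al. [8] study the reweighting of modes, and Metzer et al. [5] relate denoiser disagreement to Rényi divergence.

Several tools are borrowed. Identity (10) is a point-class form of the Feynman–Kac calculation for guidance [10]. The exchange of label and posterior draw is the Nishimori identity, and averaging over a penalty follows Struwe's monotonicity trick. That dimension forces local spread is a theme of geometric measure theory [9]; here the spread must be found along a nonlinear flow.

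## 6 Discussion and limitations

The value $1+w$ in all directions is special to full dimension, but the additional contraction is present whenever the class means have positive dimension. Removing discretization error does not prevent the resulting loss of diversity, because it belongs to the exact flow.

The constant $\theta$ from our proof is very small, so the content of Theorem 1 is the count of directions and the power rate. For $d\ge2$, the strong-guidance law needs the regularity in Theorem 3(b). Theorem 4 matches exponents, which is weaker than the bounded log-relative error that [1] proves for Gaussians. We do not know whether fitted CFG at a fixed step reproduces the exponents of fractal marginals. All results assume exact denoisers.

## A Proofs

### A.1 Standard identities

The density $dQ_v/d\mu$ is a decreasing function of $|z-v|$, so $\int|z-v|^2dQ_v\le\int|z-v|^2d\mu$. Hence $m$ grows at most linearly, the flow is global, and $y$ and $m(y)$ are square integrable at finite times.

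For a Gaussian channel with signal-to-noise ratio $\gamma>0$, the derivative of the mutual information in $\gamma$ is half the minimum mean-square error [3]. The derivative of that error is $-\mathbb E\operatorname{tr}\mathrm{Cov}^2$, where $\mathrm{Cov}$ is the posterior covariance [7]. With $\gamma=e^{2\lambda}$ and Gaussian integration by parts,

$$I=-\mathbb E\phi(Z),\qquad I'=\mathbb E\operatorname{tr}\Gamma(Z)=\mathbb E|m(Z)|^2=\mathbb E[Z\cdot m(Z)]\in[0,d],\tag{6}$$

$$I''=2\,\mathbb E\operatorname{tr}\big(\Gamma(Z)-\Gamma(Z)^2\big).\tag{7}$$

Also $I(0)\le\frac12\mathbb E|c-\mathbb Ec|^2\le R/2$. Completing squares gives

$$\phi(v)\le|v|^2/2,\qquad\phi(v)\le|v|^2+\log\int e^{-|z|^2/4}d\mu .\tag{8}$$

Let $N_k(\Gamma)$ be the sum of the $d-k+1$ smallest eigenvalues of $\Gamma$. This is the least eigenvalue of the generator induced by $\Gamma$ on the exterior power of order $d-k+1$. Liouville's formula and Grönwall's inequality applied to (2) therefore give

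$$\sum_i\ell_i=w\int_0^L\operatorname{tr}\Gamma(y)\,d\lambda,\qquad \ell_k+\dots+\ell_d\ge w\int_0^LN_k(\Gamma(y))\,d\lambda .\tag{9}$$

### A.2 Proof of Proposition 1

Let $x^c$ and $x^u$ solve (1) with labels $c$ and $u$ and the same seed. Since $D$ is monotone, their difference $e$ satisfies $\frac12\frac d{d\lambda}|e|^2\le-|e|^2+g|c-u||e|$. Thus $|x^c-x^u|\le g|c-u|$ at all times.

Fix $\lambda$ and draw $u$ from $Q_Z$. Given $c+\sigma Z$, the points $c$ and $u$ are independent draws from the same posterior. The pair is therefore exchangeable and independent of the seed, and $\mathbb E|z|^2=2I'$. Since $y^c-y^u=z+(x^c-x^u)/\sigma$,

$$\mathbb E[y\cdot m(Z)]=\mathbb E[y^c\cdot z]=\tfrac12\mathbb E[(y^c-y^u)\cdot z]\ge\tfrac12(1-g)\mathbb E|z|^2=-wI'.$$

The vector $Z$ is independent of $m(y)$. Expanding $J$ and using (6) gives $\mathbb EJ\le\mathbb E[y\cdot m(y)]+gI'$. By (2), $\int_0^Ly\cdot m(y)\,d\lambda\le|y_0|^2/2w$. This proves (3).

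At fixed $v$, we have $\partial_\lambda\phi=v\cdot m-|m|^2-\operatorname{tr}\Gamma$. Along the flow,

$$\frac d{d\lambda}\Big(\phi_\lambda(y)+\frac{|y|^2}{2w}\Big)=-\operatorname{tr}\Gamma(y)-g|m(y)|^2.\tag{10}$$

Convexity gives $\phi(y)\ge\phi(Z)+m(Z)\cdot(y-Z)$, so $-\mathbb E\phi_L(y_L)\le I(L)+gI'(L)$. Integrate (10), multiply by $w$, and use $\phi_0(y_0)\le|y_0|^2/2$ and (9). This proves (4). ∎

In particular,

$$\langle J\rangle\le gd+\frac R{2wL},\qquad\langle|m(y)|^2\rangle\le\frac dg+\frac{C(d,w,R)}L,\qquad\langle y\cdot m(y)\rangle\le\frac R{2wL}.\tag{11}$$

### A.3 Proof of Theorem 1

We prove a localized statement. Let $\mathcal A$ be a Borel set with $p=\mu(\mathcal A)>0$, and put $\nu=\mu(\cdot\mid\mathcal A)$. Write $I_\nu$ for the mutual information of $\nu$, and $\langle\cdot\rangle_\nu$ for averages with $c\sim\nu$. The flow still uses the denoiser of $\mu$. Put

$$N=\min\{1,N_k(\Gamma(y))\},\qquad\delta=p\,(t/40d)^4,\qquad A=4gd/(p\delta).$$

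**Claim.** If $L\ge L_0(d,w,t,R,p)$ and $I_\nu(L)\ge(k-1+t)L$, then $\langle N\rangle_\nu\ge dt\,e^{-A}/8$.

*Step 1: the posterior at noised data is thick.* The posterior for the prior $\nu$ is $P=Q_Z(\cdot\mid\mathcal A)$. Let $G$ be the covariance of $z$ under $P$. Applying $\xi\le(1+\xi^2)/2$ to its $k-1$ largest eigenvalues gives

$$2N_k(G)\ge\operatorname{tr}G+\operatorname{tr}(G-G^2)-(k-1).$$

Apply (6) and (7) to $\nu$, and use $I_\nu(0)\le R/2p$. We obtain

$$2\langle N_k(G)\rangle_\nu\ge t-\frac R{2pL}-\frac d{2L}.$$

Hence $\langle N_k(G)\rangle_\nu\ge t/4$ for large $L$.

*Step 2: it puts mass outside a thin slab.* Let $\Pi$ be a measurably chosen projection onto the $d-k+1$ lowest eigendirections of $\Gamma(y)$. Put $\rho^2=t/16$ and

$$S=\{u:|\Pi(z-m(y))|\le\rho\},\qquad q=\langle P(S^{\mathsf c})\rangle_\nu .$$

Draw $u,u'$ independently from $P$. By the minimum principle for sums of eigenvalues, $N_k(G)$ is at most the conditional mean of $\frac12|\Pi(z-z')|^2$. If both points lie in $S$, this quantity is at most $2\rho^2$.

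When $c\sim\nu$, each of $Z-z$ and $Z-z'$ is standard Gaussian, so $\mathbb E|z-z'|^4\le16d(d+2)\le48d^2$. Cauchy–Schwarz on the event that either point leaves $S$ gives

$$t/4\le2\rho^2+\tfrac12\sqrt{48d^2\cdot2q}\le t/8+5d\sqrt q .$$

Thus $q\ge(t/40d)^2$.

We have $P(S^{\mathsf c})\le[Q_Z(S^{\mathsf c})/Q_Z(\mathcal A)]^{1/2}$. Conditioning on $c+\sigma Z$ shows that $\mathbb E_\nu[1/Q_Z(\mathcal A)]=1/p$. A second use of Cauchy–Schwarz gives $\langle Q_Z(S^{\mathsf c})\rangle_\nu\ge pq^2\ge\delta$.

*Step 3: transfer to the guided posterior.* Chebyshev's inequality and $\rho\le1$ give $Q_y(S^{\mathsf c})\le N/\rho^2$. The Donsker–Varadhan inequality for the function $A\mathbf 1_{S^{\mathsf c}}$ yields

$$A\,Q_Z(S^{\mathsf c})\le\mathrm{KL}(Q_Z\|Q_y)+e^AQ_y(S^{\mathsf c})\le J+e^AN/\rho^2 .$$

Since $J\ge0$, (11) gives $\langle J\rangle_\nu\le2gd/p=A\delta/2$ for large $L$. Averaging, we find $\langle N\rangle_\nu\ge2gd\rho^2e^{-A}/p$, which proves the claim.

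Taking $p=1$ and using (9) proves the first assertion, with $\theta=wt\,e^{-A}/8$.

Suppose the second assertion fails. Then for some $t\in(0,1]$ there is a set $\mathcal A$ of measure $p>0$ on which $\ell_k(L)/L\to0$ and the lower local dimension exceeds $k-1+2t$. At each such $c$, we have $\int e^{-|z|^2/4}d\mu\le C_c\,\sigma^{k-1+2t}$. Since $\nu\le\mu/p$, (6) and (8) give

$$I_\nu(L)\ge-d-\log(1/p)+\mathbb E_\nu\Big[-\log\int e^{-|z|^2/4}d\mu\Big].$$

The last integrand is nonnegative. By Fatou's lemma, $I_\nu(L)\ge(k-1+t)L$ for large $L$, so the claim applies. But (9) and bounded convergence give $\langle N\rangle_\nu\to0$, a contradiction. ∎

### A.4 Proof of Theorem 2

The first equivalence follows from (4) and Theorem 1 with $k=1$. If all exponents tend to $1+w$, then (4) forces $\alpha=d$. It remains to assume $\alpha=d$. By (6),

$$\langle|m(Z)-Z|^2\rangle=d-\langle I'\rangle\to0 .\tag{12}$$

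We use a compactness fact. Let $\phi_n$ be everywhere finite log-Laplace transforms of positive measures, with $\mathbb E|\nabla\phi_n(Z)-Z|^2\to0$. Then $\nabla^2\phi_n\to\mathrm{Id}$ locally uniformly. Indeed, after subtracting constants, the Gaussian Poincaré inequality gives $\phi_n\to|v|^2/2$ in Gaussian $L^2$. By convexity the convergence is locally uniform. The entire functions $e^{\phi_n}$ are bounded in modulus at $v+iv'$ by their values at $v$, so Montel's theorem gives convergence of all derivatives.

Fix $0<\epsilon\le1/2$ and $K\ge\sqrt{8d}$. Call $(\lambda,c)$ *good* if $\Gamma\succeq(1-\epsilon)\mathrm{Id}$ on $B(0,K)$. By (12), Markov's inequality and the compactness fact, $\langle\mathbf 1_{\rm good}\rangle\to1$.

Suppose the pair is good, $|y|>K$ and $|Z|\le K/2$. The segment from $Z$ to $y$ has length at least $K/2$ inside $B(0,K)$, so $J\ge K^2/8$. The event $|Z|\le K/2$ is independent of the others and has probability at least $1/2$. Therefore $\langle\mathbf 1_{{\rm good},\,|y|>K}\rangle\le16\langle J\rangle/K^2$. From (9) and (11),

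$$\liminf_L\mathbb E\,\ell_d/L\ge w(1-\epsilon)(1-16gd/K^2).$$

Let $\epsilon\to0$ and $K\to\infty$. Every $\mathbb E\ell_i/L$ then has lower limit at least $w$, while their sum has upper limit at most $wd$ by (4). ∎

### A.5 Proof of Theorem 3

An $\alpha$-regular law has $I(\lambda)=\alpha\lambda+O(1)$, by (8) and the bound $\phi(Z)\ge\log\mu(B(c,\sigma))-|Z|-\frac12$. Both upper bounds therefore follow from (4).

**A variational inequality.** For $\tau\ge1$, define

$$\psi^\tau_\lambda=\max_v\Big\{-\phi_\lambda(v)-\frac{|v|^2}{2\tau}\Big\},\qquad\psi^\infty_\lambda=\sup_v\{-\phi_\lambda(v)\}.$$

By convexity, $\mathbb E\psi^\tau\ge-\mathbb E\phi(0)\ge I$.

Take any point $\hat y$, with moments $\hat m,\hat\Gamma$ at time $\lambda$, and let $0<h\le1$. Advancing time by $h$ replaces $z$ by $e^hz$. Jensen's inequality under $Q_{\hat y}$ gives

$$\phi_{\lambda+h}(v)\ge\phi_\lambda(\hat y)+(e^hv-\hat y)\cdot\hat m-\tfrac{e^{2h}-1}2\big(\operatorname{tr}\hat\Gamma+|\hat m|^2\big).$$

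Maximizing over $v$,

$$\psi^\tau_{\lambda+h}\le-\phi_\lambda(\hat y)+\hat y\cdot\hat m+\tfrac{e^{2h}-1}2\operatorname{tr}\hat\Gamma+7\tau|\hat m|^2.\tag{13}$$

In each case we will find a constant $C_0$ and a remainder $\mathcal R$ such that

$$\mathbb E\psi^\infty_\lambda\le I(\lambda)+C_0,\qquad\psi^\tau_{\lambda+h}-\psi^\tau_\lambda\le\tfrac{e^{2h}-1}2\operatorname{tr}\Gamma(y)+\mathcal R .\tag{14}$$

The average of $\psi^\tau_{\lambda+h}-\psi^\tau_\lambda$ telescopes and is at least $h[I(L)-I(1)-C_0]/L$. Using $1-h\le2h/(e^{2h}-1)\le1$ and $I(\lambda)\le R/2+d\lambda$, we obtain

$$\langle\operatorname{tr}\Gamma(y)\rangle\ge\frac{I(L)}L-dh-\frac{\max\{\langle\mathcal R\rangle,0\}}h-\frac{R+d+C_0}L.\tag{15}$$

By (9), the left side equals $\sum_i(\chi_i-1)/w$.

**Proof of (a).** Let $F$ be the cell containing $c$ in a grid of spacing $\sigma$. Let $V_+$ and $V_-$ be the $\mu(\cdot\mid F)$-masses of $[c,\infty)$ and $(-\infty,c]$. Restricting the integral in $\phi(v)$ to the part of $F$ where $vz\ge0$ gives

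$$\psi^\infty\le\tfrac12-\log\mu(F)-\log\min\{V_+,V_-\}.$$

Since $\Pr(V_\pm\le\xi\mid F)\le\xi$, the last term has mean at most $2$. The mean of $-\log\mu(F)$ is the entropy $H(F)\le I+H(F\mid c+\sigma Z)$. The cell indices of $c$ and $c+\sigma Z$ differ by an integer of size at most $|Z|+1$, so the conditional entropy is bounded by an absolute constant. The first part of (14) thus holds with an absolute $C_0$.

Let $v_\tau$ attain $\psi^\tau$. Then $m(v_\tau)=-v_\tau/\tau$ and $\partial_\tau\psi^\tau=v_\tau^2/2\tau^2$. Since $I\le\mathbb E\psi^\tau\le I+C_0$,

$$\int_{w^{1/4}}^{w^{1/2}}\Big\langle\frac{v_\tau^2}\tau\Big\rangle\frac{d\tau}\tau\le2C_0 .$$

Fix $\tau\in[w^{1/4},w^{1/2}]$ with $\langle v_\tau^2/\tau\rangle\le8C_0/\log w$.

If $|y-v_\tau|\le1$, take $\hat y=y$. Otherwise consider the unit interval from $v_\tau$ toward $y$. Since $m$ is monotone, the mean value theorem gives a point $\hat y$ in it with $\Gamma(\hat y)\le|m(y)-m(v_\tau)|$. In both cases, with $\bar m=\max\{|m(y)|,|v_\tau|/\tau\}$,

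$$|\hat y|\le|v_\tau|+1,\qquad|\hat m|\le\bar m,\qquad\hat\Gamma\le\Gamma(y)+2\bar m .$$

Insert these in (13), together with

$$-\phi(\hat y)\le\psi^\tau+\frac{\hat y^2}{2\tau},\qquad2|\hat y|\bar m\le\frac{\hat y^2}\tau+\tau\bar m^2,\qquad2\bar m\le\frac1\tau+\tau\bar m^2 .$$

This proves (14) with $\mathcal R=C\big(v_\tau^2/\tau+\tau\,m(y)^2+1/\tau\big)$. By (11) and the choice of $\tau$, we have $\langle\mathcal R\rangle\le C/\log w+C(w,R)/L$. Take $h=(\log w)^{-1/2}$ in (15).

**Proof of (b).** Constants may now depend on $\mu$. For $c\in\operatorname{supp}\mu$, let $F$ be its grid cube of side $\sigma$. Let $\mathcal H$ be the convex hull of $\bar F\cap\operatorname{supp}\mu$, and put $\rho=\operatorname{dist}(c,\partial\mathcal H)/\sigma\le1/2$.

For $0<\xi\le1$, the $\xi\sigma$-neighborhood of the convex boundary $\partial\mathcal H$ is covered by $C\xi^{1-d}$ balls of radius $\xi\sigma$. At most $C\sigma^{-\alpha}$ cubes meet the support. Hence $\mu\{\rho\le\xi\}\le C\xi^\beta$.

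For each $v$, some support point $u\in\bar F$ has $v\cdot z\ge\rho|v|$. Integrate over $B(u,\rho\sigma/2)$ and use $\phi(0)=-\alpha\lambda+O(1)$. This gives

$$\phi(v)\ge\phi(0)+\rho|v|/2-\Lambda,\qquad\Lambda=C+\alpha\log(1/\rho).$$

In particular $\mathbb E\psi^\infty\le\alpha\lambda+C$, which is the first part of (14). Also $\phi$ attains its minimum at a point of norm at most $2\Lambda/\rho$, so

$$\psi^\infty-\psi^\tau\le\min\{\Lambda,\ 2\Lambda^2/(\tau\rho^2)\}.$$

Splitting at $\rho=\tau^{-1/3}$ gives $\mathbb E[\psi^\infty-\psi^\tau]\le C\tau^{-\beta/4}$.

Take $\hat y=y$ in (13). Then (14) holds with $\mathcal R=\psi^\infty-\psi^\tau+y\cdot m(y)+7\tau|m(y)|^2$. For $\tau=\sqrt w$, (11) gives $\langle\mathcal R\rangle\le Cw^{-\beta/8}+C(\mu,w,R)/L$. Take $h=w^{-\beta/16}$ in (15). ∎

### A.6 Proofs of Theorem 4 and Corollary 1

**Theorem 4.** Let $c$ be a Lebesgue point of the density $f$ with $0<f(c)<\infty$. Constants may depend on $c$ and the seed. With $\kappa=1-s/r\in(0,1)$, update (5) becomes $y_{n+1}=y_n-\kappa\,m(y_n)$.

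First, $y_n$ grows at most linearly. The identity $\phi(v)=\int(v\cdot z-|z|^2/2)\,dQ_v-\mathrm{KL}(Q_v\|\mu)$ gives $\phi\le v\cdot m-|m|^2/2$. Hence $|y_{n+1}|^2\le|y_n|^2-2\kappa\phi(y_n)$. Restricting the integral in $\phi$ to $B(c,\sigma/(1+|v|))$ gives $-\phi_\lambda(v)\le C+d\lambda+d\log(1+|v|)$. Therefore $|y_n|=O(n)$, and $\varrho=\sigma_n(1+|y_n|)\to0$.

Next, $y_n$ is bounded. By Jensen's inequality,

$$e^{|m(y)-y|^2/4}\le\frac{\int e^{-|z-y|^2/4}d\mu}{\int e^{-|z-y|^2/2}d\mu}.$$

The numerator is at most $C\varrho^d$, because $\mu(B(c,\xi))\le C\xi^d$ for all $\xi$ and both $\sigma_n$ and $|x_n-c|$ are at most $\varrho$. The ball $B(x_n,\varrho/4)$ fills a fixed fraction of $B(c,2\varrho)$, so it has mass at least $\varrho^d/C$ for large $n$. The denominator is then at least $\varrho^de^{-(1+|y|)^2/32}/C$. It follows that $|m(y)-y|\le C+|y|/2$, and so $|y_{n+1}|\le(1-\kappa/2)|y_n|+C$.

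At a Lebesgue point, $f(c+\sigma\,\cdot)\to f(c)$ in $L^1_{\rm loc}$, and the growth bound controls the Gaussian tails. Thus $\Gamma\to\mathrm{Id}$ uniformly on bounded sets. The step Jacobians $r(\mathrm{Id}-\kappa\Gamma(y_n))$ therefore tend to $s\,\mathrm{Id}$.

It remains to exclude singular early steps. Each normalized step is the gradient of $|v|^2/2-\kappa\phi(v)\ge(1-\kappa)|v|^2/2$, so it is surjective. It is also real analytic. By Sard's theorem the Jacobian determinant of a finite composition is not identically zero, so it vanishes only on a null set. For all other seeds, every singular value is $s^{n+o(n)}$.

For the exact flow, $\frac d{d\lambda}|y|^2\le-2w\phi(y)$ and $\dot y=-wy+w(y-m(y))$. The same two estimates make $y$ bounded. Hence $\Gamma(y)\to\mathrm{Id}$, and (2) gives the claim. ∎

**Corollary 1.** Let $y,y'$ be the normalized point-class trajectories from the two seeds. Apply Theorem 1 with $k=d$ to the seeds on the segment joining them. Fubini's theorem and bounded convergence give $|y_L-y_L'|\to0$ for almost every eligible $c$.

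The class trajectory $\tilde x$ solves (1) with $c$ replaced by $D_{\mathrm c}(\tilde x,\sigma)\in B(c,\varepsilon)$. The monotonicity argument of Appendix A.2 gives $|\tilde x-x|\le g\varepsilon$ at all times. Put $\Delta=|\tilde x-\tilde x'|/\sigma$. At $\sigma=\sqrt\varepsilon$,

$$\Delta\le|y-y'|+2g\sqrt\varepsilon\to0 .$$

Since $0\preceq\nabla D_{\mathrm c}\preceq(\varepsilon/\sigma)^2\mathrm{Id}$ and $D$ is monotone, $\dot\Delta\le g(\varepsilon/\sigma)^2\Delta$. Down to $\sigma=\vartheta\varepsilon$, this multiplies $\Delta$ by at most $e^{g/(2\vartheta^2)}$. The closure is $\vartheta^{-2}$-Lipschitz, so both distances are $o(\varepsilon)$, uniformly over the class law.

At $w=0$, monotonicity of $D_{\mathrm c}$ makes $\Delta$ nondecreasing, which gives the stated contrast. ∎
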